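# THE GENERALIZED EULER EQUATION FOR NON-LIPSCHITZ DATA, AND AN INTEGRAL TEST FOR THE MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

Kruger [1] used a generalized Euler equation to obtain necessary conditions for an abstract notion of extremeness. For Lipschitz data these conditions say that the Lagrange function is stationary in a generalized sense. In this article we show that, for the finite-dimensional part of the data, the Lipschitz condition can be replaced by any concave modulus of continuity $\omega$ such that

$$\int_0^1 \exp\Big(-C\,\frac{\omega(t)^2}{t}\Big)\frac{dt}{t}=\infty\quad\text{for every } C>0. \tag{1}$$

This admits the Hölder exponent $1/2$ and every modulus of order $o\big(\sqrt{t\log\log(1/t)}\big)$, but not $\sqrt{t\log\log(1/t)}$ itself. Under (1) we prove an Euler equation in Asplund spaces with smaller sets of normals, the corresponding abstract conditions for extremeness, and a multiplier rule for finitely many constraints in any Banach space. The test is exact for the approximate ($\varepsilon$-) forms of these results: if $\omega$ violates (1), they fail for data defined on $c_0$. For each Hölder exponent below $1/2$, both the approximate and the limiting multiplier rule fail in $R^4$.

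The Euler equation of [1, 2] is now called the extremal principle. Mordukhovich and Shao [3] proved that it holds exactly in Asplund spaces. Quantitative and sequential refinements are given in [4–6]. In these results normals are measured in the norm of the ambient space. For a non-Lipschitz function they therefore give conditions on normals to its graph, that is, on coderivatives. The passage to the Lagrange function requires a scalarization formula, and the formulas in [1, Theorem 1], [7, Theorem 9.24], and [8, Theorems 1.90 and 3.28] assume a Lipschitz condition. In finite dimensions, exponents greater than $1/2$ can be handled by a quadratic penalty, whose remainder is then negligible. That argument breaks down at the exponent $1/2$.

Our proof is probabilistic. If every Lagrange function can be decreased at a definite rate, the descent steps can be combined into a random walk along which a constraint function is a martingale, up to a controlled drift. Condition (1) forces this martingale to be almost constant. Here we use Skorokhod's embedding by exit times and the covering argument behind Taylor's theorem on the variation of Brownian paths [9]. Condition (1) is a form of Kolmogorov's test for upper functions. A related use of Brownian motion in a deterministic problem occurs in the work of Vovk [10].

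Section 1 contains the definitions, the main lemma, and the scalarization formula. The Euler equation is proved in Sec. 2 and the abstract conditions in Sec. 3. Section 4 gives the multiplier rule and the counterexamples.

All spaces are real. Products carry the sum norm or sum metric, and $R^m$ carries the $\ell_1$-norm. A closed ball is denoted by $B(p,r)$ and the indicator function of a set by $\delta_\Omega$. A Banach space is *Asplund* if each of its separable subspaces has a separable dual; the smoothness condition imposed in [1] implies this property. Finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. A Lipschitz function on an Asplund space has Fréchet subgradients on a dense set [8, 11].

## 1. GENERALIZED DIFFERENTIALS OF NON-LIPSCHITZ FUNCTIONS

The *slope* of a function $f$ on a metric space $(S,d)$, at a point $p$ where it is finite, is

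$$|\nabla f|(p)=\limsup_{q\to p}\frac{(f(p)-f(q))^+}{d(p,q)}.$$

It is zero at isolated points. Ekeland's variational principle [12] has the following consequence.

**(E)** If $S$ is complete, $f$ is continuous and $f\ge f(p)-\theta$ on $B(p,r)$, where $\theta>0$, and if $0<\lambda<r$, then $|\nabla f|(q)\le\theta/\lambda$ for some $q\in B(p,\lambda)$.

In a Banach space $X$ the $\varepsilon$-semidifferentials and $\varepsilon$-normals of [1] can be written as

$$\partial^-_\varepsilon f(x)=\{x^*\in X^*:|\nabla(f-x^*)|(x)\le\varepsilon\},\qquad N_\varepsilon(x|\Omega)=\partial^-_\varepsilon\delta_\Omega(x).$$

The *generalized normal cone* $K(x^0|\Omega)$ consists of the weak\* limits of sequences $x_k^*\in N_{\varepsilon_k}(x_k|\Omega)$ with $\varepsilon_k\to0$, $x_k\in\Omega$, and $x_k\to x^0$. The set $\Omega$ is *sequentially normally compact* (SNC) at $x^0$ if each such sequence with weak\* limit zero tends to zero in norm. Epi-Lipschitzian sets, subsets of $R^m$, and their finite products are SNC [8].

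For $\varphi:X\to Z$ and $z^*\in Z^*$ put $L_{z^*}=\langle z^*,\varphi(\cdot)\rangle$. Let $D_{z^*}(\varphi|\Omega)(x^0)$ be the set of weak\* limits of sequences

$$x_k^*\in\partial^-_{\varepsilon_k}(L_{z_k^*}+\delta_\Omega)(x_k),\qquad \varepsilon_k\to0,\quad \Omega\ni x_k\to x^0,\quad z_k^*\xrightarrow{w^*}z^*.$$

For $\Omega=X$ we obtain the *generalized differential* $D_{z^*}\varphi(x^0)$. Since we use convergent sequences, the sets $K$ and $D_{z^*}\varphi$ are contained in their counterparts in [1].

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(t)/t$ does not increase. On $[2^{-k-1},2^{-k}]$ the ratio $\omega(t)^2/t$ is within a factor $4$ of its value at $2^{-k}$. Hence (1) is equivalent to the following condition.

**Condition W.** For every $C>0$ the series $\sum_{k\ge1}\exp\big(-C\,2^k\omega(2^{-k})^2\big)$ diverges.

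Let $Z=Z_1\times R^m$, where $Z_1$ is a Banach space; either factor may be trivial. A map $G=(G_1,G_2):S\to Z$ is *$\omega$-admissible near $p^0$* if, on a neighborhood of $p^0$ and for some constants $\ell$ and $A$,

$$\|G_1(p)-G_1(q)\|\le\ell\,d(p,q),\qquad \|G_2(p)-G_2(q)\|\le A\,\omega(d(p,q)).$$

For scalar functions we mean the second inequality. Lipschitz maps are $\omega$-admissible for every $\omega$.

**THEOREM 1.** Let $\omega$ satisfy Condition W, let $X$ and $Z_1$ be Banach spaces, and let $\varphi:X\to Z_1\times R^m$ be $\omega$-admissible near $x^0$. Then

$$K\big((x^0,\varphi(x^0))\,|\operatorname{gph}\varphi\big)=\{(x^*,-z^*):x^*\in D_{z^*}\varphi(x^0)\}.$$

For Lipschitz $\varphi$ this corresponds to the case $M=\{0\}$ of [1, Theorem 1]. The proof uses two lemmas, of which the second is also the basis of the later sections.

**LEMMA 1.** Let $\omega$ satisfy Condition W, let $W$ be a standard Brownian motion, and let $h,\Lambda>0$. Almost surely there are finitely many disjoint intervals $[s_i,t_i]\subset[0,h]$, of total length at least $h/2$, such that

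$$|W(t_i)-W(s_i)|>\Lambda\,\omega(t_i-s_i).$$

*Proof.* Fix $t$. The increments $W(t+2^{1-k})-W(t+2^{-k})$ are independent centered Gaussian variables with variances $2^{-k}$. A standard Gaussian variable exceeds $y\ge0$ with probability at least $\mathrm{const}\cdot e^{-y^2}$. By Condition W and the second Borel–Cantelli lemma, almost surely infinitely many of these increments exceed $4\Lambda\omega(2^{-k})\ge2\Lambda\omega(2^{1-k})$.

For each such $k$, the inequality $|W(t+\tau)-W(t)|>\Lambda\omega(\tau)$ holds with $\tau=2^{-k}$ or $\tau=2^{1-k}$. By Fubini's theorem, almost surely almost every $t\in(0,h)$ is the left endpoint of arbitrarily short intervals with the required property. Vitali's covering theorem completes the proof.

**LEMMA 2.** Let $\omega$ satisfy Condition W and let $S$ be complete. Suppose that, near $\bar p$, the real function $f$ is continuous and $G:S\to Z_1\times R^m$ is $\omega$-admissible with constant $\ell$. Let $\eta>0$ and

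$$\big|\nabla\big(f+\eta\|G-G(\bar p)\|\big)\big|(\bar p)<c.$$

Then every neighborhood of $\bar p$ contains a point $p$ such that $|\nabla(f+\langle s,G\rangle)|(p)<c+\eta\ell$ for some $s\in\{0\}\times R^m$ with $\|s\|_*\le\eta$.

*Proof.* Deleting the term $\eta\|G_1-G_1(\bar p)\|$ increases the slope by at most $\eta\ell$. We may therefore assume that $G=(u_1,\dots,u_m)$ and $\ell=0$.

It suffices to treat $m=1$. Indeed, apply that case to $u_1$, including the other terms in $f$, to get a point $p'$ and a number $s_1$. By the triangle inequality, replacing $|u_i-u_i(\bar p)|$ by $|u_i-u_i(p')|$ for $i\ge2$ does not increase the slope at $p'$. We can thus continue with $u_2$, and so on.

Let $G=u$ be scalar, and suppose that the assertion is false. After replacing $\omega$ by a multiple of it, we find $0<c_0<c_1<c$ and $T>0$ such that on $B(\bar p,2T)$ the function $f$ is continuous, $|u(p)-u(q)|\le\omega(d(p,q))$, and

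$$f(p)+\eta|u(p)-u(\bar p)|\ge f(\bar p)-c_0\,d(p,\bar p), \tag{2}$$

$$|\nabla(f+su)|(p)\ge c\quad\text{for all } s\in[-\eta,\eta]. \tag{3}$$

Take a positive integer $N$ and put $r=T/N$.

*Choice of steps.* Fix $p\in B(\bar p,T)$. For $q\in B(p,r)$ write $a_q=u(q)-u(p)$ and $b_q=f(q)-f(p)$. The open sets

$$I_q=\{s\in R:b_q+sa_q<-c_1r\}$$

cover $[-\eta,\eta]$. Otherwise (E), with $\theta=c_1r$ and $c_1r/c<\lambda<r$, would contradict (3). We claim that one of the following holds:

(i) $b_q+\eta|a_q|<-c_1r$ for some $q$;

(ii) there are $q_-,q_+$ with $a_{q_-}<0<a_{q_+}$ and $I_{q_-}\cap I_{q_+}\ne\emptyset$.

Suppose that (i) fails. Then $I_q$ is empty whenever $a_q=0$. Let $O_+$ and $O_-$ be the unions of the $I_q$ with $a_q>0$ and $a_q<0$, respectively. These open sets cover $[-\eta,\eta]$, while $\eta\notin O_+$ and $-\eta\notin O_-$. By connectedness they intersect, which gives (ii). For each $p$ we fix one alternative and the corresponding points.

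*The random walk.* We use the same Brownian motion $W$ for all $N$. Put $p_0=\bar p$ and $\tau_0=0$, and proceed as follows for $j=0,\dots,N-1$.

- If $p_j$ is of type (i), put $p_{j+1}=q$, $\tau_{j+1}=\tau_j$, and $v_j=|a_q|$.
- If $p_j$ is of type (ii), let $\tau_{j+1}$ be the first time after $\tau_j$ at which $W-W(\tau_j)$ reaches $a_{q_-}$ or $a_{q_+}$. Put $p_{j+1}=q_-$ or $q_+$ accordingly, and $v_j=0$.

Each $p_j$ takes finitely many values, all in $B(\bar p,jr)$. The $\tau_j$ are almost surely finite stopping times. For $j\le j'$ we have

$$\big|u(p_{j'})-u(p_j)-W(\tau_{j'})+W(\tau_j)\big|\le\sum_{j\le k<j'}v_k. \tag{4}$$

By the strong Markov property, the increment of $u$ in a step of type (ii) has conditional mean zero. Using a common point of $I_{q_-}$ and $I_{q_+}$, we see that the increment of $f$ has conditional mean less than $-c_1r$. Put

$$V=\sum_{j<N}v_j,\qquad Y=f(p_N)-f(\bar p)+\eta V+c_1T.$$

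Summing over the steps of both types gives $\mathbb EY\le0$. On the other hand, with $\kappa=(c_1-c_0)T>0$, it follows from (2), (4), and $|u(p_N)-u(\bar p)|\le\omega(T)$ that

$$Y\ge\kappa-\eta|W(\tau_N)|,\qquad Y\ge\kappa+\eta\big(V-\omega(T)\big). \tag{5}$$

*The Brownian time is small.* We show that for each $h\in(0,1]$

$$\mathbb P\big(V\le\omega(T),\ \tau_N>h\big)\to0\quad\text{as } N\to\infty. \tag{6}$$

Choose $\Lambda$ with $(\Lambda-3)h/2>T+\omega(T)/\omega(1)$. Fix a path of $W$ having intervals as in Lemma 1, and put $h_i=t_i-s_i$. These intervals do not depend on $N$. Suppose that the event in (6) occurs for some $N$ with $r\le\min_i h_i$.

For $t\in[0,h]$ let $j(t)=\max\{j:\tau_j\le t\}<N$. The step with this index is of type (ii), so $|W(t)-W(\tau_{j(t)})|\le\omega(r)$. Put $n_i=j(t_i)-j(s_i)$, and let $V_i$ be the sum of the $v_k$ over $j(s_i)\le k<j(t_i)$. These ranges of indices are disjoint, so $\sum n_ir\le T$ and $\sum V_i\le\omega(T)$. By (4) and the concavity of $\omega$,

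$$\Lambda\,\omega(h_i)<\omega(n_ir)+V_i+2\omega(r)\le\Big(3+\frac{n_ir}{h_i}\Big)\omega(h_i)+V_i.$$

Since $\omega(h_i)\ge\omega(1)h_i$, we obtain $(\Lambda-3)h_i\le n_ir+V_i/\omega(1)$. Summation over $i$ contradicts the choice of $\Lambda$. Thus, almost surely, the event occurs for only finitely many $N$. This proves (6).

By (5) and (6),

$$\limsup_{N\to\infty}\mathbb P(Y<\kappa/2)\le\mathbb P\Big(\max_{[0,h]}|W|>\frac{\kappa}{2\eta}\Big),$$

and the right side tends to zero with $h$. Also $Y\ge-\eta\omega(T)$ by (5). Hence $\mathbb EY>0$ for large $N$. This contradiction proves the lemma.

*Proof of Theorem 1.* If $x^*\in\partial_\varepsilon^-L_{z^*}(x)$, then $(x^*,-z^*)$ is an $\varepsilon$-normal to the graph at $(x,\varphi(x))$. This gives the inclusion $\supset$.

Conversely, let $(x^*,-z^*)$ be such an $\varepsilon$-normal, with $\varepsilon>0$ and $x$ near $x^0$. Since $\varphi$ is continuous at $x$, the function $L_{z^*}-x^*+2\varepsilon\|\varphi-\varphi(x)\|$ has slope at most $2\varepsilon$ there. Lemma 2 gives $x'\in B(x,\varepsilon)$ and $s$ with $\|s\|_*\le2\varepsilon$ such that

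$$x^*\in\partial^-_{(3+2\ell)\varepsilon}L_{z^*+s}(x').$$

Applying this to each term of a sequence defining a generalized normal gives the other inclusion.

## 2. THE EULER EQUATION WITH SMALLER SETS OF NORMALS

A point $x^0\in\bigcap_{i=1}^n\Omega_i$, $n\ge2$, is a *locally extreme point* of the system $\Omega_1,\dots,\Omega_n$ if there are a neighborhood $U$ of $x^0$ and sequences $a_k^i\to0$ such that $U\cap\bigcap_i(\Omega_i-a_k^i)=\emptyset$ for all $k$.

We allow each set to carry its own metric. For a metric $d$ on $\Omega\subset X$ put

$$N^d_\varepsilon(y|\Omega)=\Big\{x^*\in X^*:\limsup_{x\in\Omega,\ d(x,y)\to0}\frac{\langle x^*,x-y\rangle}{d(x,y)}\le\varepsilon\Big\}.$$

Define $K^d(x^0|\Omega)$ from these sets in the same way as $K(x^0|\Omega)$, requiring $d(x_k,x^0)\to0$. If $d(x,y)\le\|x-y\|$ on $\Omega$, then $N^d_\varepsilon\subset N_\varepsilon$.

**THEOREM 2.** Let $\omega$ satisfy Condition W, and let $X=X_1\times R^m$ with $X_1$ Asplund. Let $x^0$ be a locally extreme point of $\Omega_1,\dots,\Omega_n$. Suppose that each $\Omega_i$ carries a complete metric $d_i$ for which the embedding $(\Omega_i,d_i)\to X$ is $\omega$-admissible near $x^0$. Then for every $\varepsilon>0$ there are $y_i\in\Omega_i\cap B(x^0,\varepsilon)$ with $d_i(y_i,x^0)\le\varepsilon$ and $x_i^*\in N_\varepsilon^{d_i}(y_i|\Omega_i)$ such that $\sum_i\|x_i^*\|_*=1$ and

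$$x_1^*+\dots+x_n^*=0. \tag{7}$$

Suppose also that, for each $i<n$, the set $\Omega_i$ is SNC at $x^0$ and $d_i(x,y)\le\|x-y\|$. Then (7) holds with elements $x_i^*\in K^{d_i}(x^0|\Omega_i)$, not all zero.

For closed sets with the norm metric this is the extremal principle of [3, 8], which contains [1, Theorem 2]. The gain appears for the sets

$$\Omega_i=\{(x_1,\varphi_i(x_1)):x_1\in\Omega_{i1}\},$$

considered in [1] with Lipschitz $\varphi_i$. Let $\Omega_{i1}\subset X_1$ be closed and let $\varphi_i:X_1\to R^m$ be merely $\omega$-admissible. We may take $d_i$ to be the distance between the first coordinates. For $x_i^*=(y^*,-\lambda)$ the inclusion in the first part of the theorem becomes

$$y^*\in\partial_\varepsilon^-\big(\langle\lambda,\varphi_i\rangle+\delta_{\Omega_{i1}}\big)(y_{i1}),$$

where $y_{i1}$ is the first coordinate of $y_i$. This can be strictly stronger than being an $\varepsilon$-normal. For example, $(1,0)$ is a $0$-normal at the origin to the graph of

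$$\psi(t)=\operatorname{sign}(t)\sqrt{|t|}, \tag{8}$$

but it does not belong to $N_\varepsilon^d$ there for any $\varepsilon<1$.

We first prove a statement about a single map. The use of a subgradient of a value function as a multiplier is standard; the new step is the application of Lemma 2.

**LEMMA 3.** Let $\omega$ satisfy Condition W, let $S$ be complete, and let $Z=Z_1\times R^m$ with $Z_1$ Asplund. Suppose that $G:S\to Z$ is $\omega$-admissible near $p^0$ and that $G(p^0)\notin\operatorname{int}G(U)$ for some neighborhood $U$ of $p^0$. Then for every $\varepsilon>0$ there are $p\in B(p^0,\varepsilon)$ and $z^*\in Z^*$ with $\|z^*\|_*=1$ and $|\nabla\langle z^*,G\rangle|(p)\le\varepsilon$.

*Proof.* Assume that $G(p^0)=0$. Replace $S$ by a closed ball about $p^0$ that lies in $U$ and on which the admissibility estimates hold. Take $\eta\in(0,1/4)$ with $4\eta$ less than its radius, and choose $a$ with $\|a\|<\eta^2$ and $-a\notin G(S)$. By Ekeland's principle there is $\bar p\in B(p^0,\eta)$ such that

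$$\|G(p)+a\|+\eta\,d(p,\bar p)\ge\gamma:=\|G(\bar p)+a\|>0\quad\text{for all } p\in S. \tag{9}$$

The function

$$v(b)=\inf_{p\in S}\big\{\|G(p)+b\|+2\eta\,d(p,\bar p)\big\}$$

is $1$-Lipschitz on $Z$, and $v(a)=\gamma$.

Choose $\sigma\in(0,\eta)$ so that $\|G-G(\bar p)\|\le\gamma/4$ on $B(\bar p,\sigma)$. Since $Z$ is Asplund, $v$ has a Fréchet subgradient $y^*$ at some $b$ with $\|b-a\|<\min(\gamma/4,\eta\sigma/3)$. Thus, for some $\rho\in(0,\gamma/2)$,

$$v(b+e)\ge v(b)+\langle y^*,e\rangle-\eta\|e\|\quad\text{if }\|e\|\le\rho. \tag{10}$$

Choose $r\in(0,\eta)$ so that $d(p,q)\le2r$ implies $\|G(p)-G(q)\|\le\rho$. Put $\theta=\eta\min(\sigma/3,\rho,r)$, and let $p_1$ attain the infimum defining $v(b)$ to within $\theta$. By (9),

$$\gamma+\eta\,d(p_1,\bar p)\le v(b)+\theta+\|b-a\|\le\gamma+\eta\sigma.$$

Hence $d(p_1,\bar p)\le\sigma$ and $\|G(p_1)+b\|\ge\gamma/2$.

Take in (10) the vector $e$ of length $\rho$ directed opposite to $G(p_1)+b$. Then $v(b+e)\le v(b)+\theta-\rho$, and so $\|y^*\|_*\ge1-2\eta$.

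Next take $e=G(p_1)-G(p)$ with $p\in B(p_1,2r)$. Then $v(b+e)\le v(b)+\theta+2\eta\,d(p,p_1)$, and (10) gives

$$\langle y^*,G(p)-G(p_1)\rangle+\eta\|G(p)-G(p_1)\|+2\eta\,d(p,p_1)\ge-\theta.$$

By (E), the left side has slope at most $\eta$ at some $p_2\in B(p_1,r)$. By the triangle inequality, $\langle y^*,G\rangle+\eta\|G-G(p_2)\|$ has slope at most $3\eta$ at $p_2$. Lemma 2 now yields $p\in B(p_2,\eta)$ and $s$ with $\|s\|_*\le\eta$ such that

$$|\nabla\langle y^*+s,G\rangle|(p)<(4+\ell)\eta.$$

Since $d(p,p^0)<4\eta$, this slope is the same in the original space $S$. Also $\|y^*+s\|_*\ge1-3\eta$. It remains to normalize $y^*+s$ and take $\eta$ small.

*Proof of Theorem 2.* Let $S=\prod_i(\Omega_i,d_i)$, $p^0=(x^0,\dots,x^0)$, and

$$G(y_1,\dots,y_n)=(y_n-y_1,\dots,y_n-y_{n-1}).$$

This map into $X^{n-1}=X_1^{n-1}\times R^{m(n-1)}$ is $\omega$-admissible near $p^0$. If $G(y)=(a_k^n-a_k^i)_{i<n}$, then all the points $y_i-a_k^i$ coincide. For $y$ near $p^0$ and large $k$ their common value would lie in $U$, which is impossible. Thus Lemma 3 applies.

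Write the resulting functional as $z^*=(x_1^*,\dots,x_{n-1}^*)$ and define $x_n^*$ by (7). Then $\langle z^*,G(y)\rangle=-\sum_i\langle x_i^*,y_i\rangle$. Varying one coordinate at a time gives $x_i^*\in N_\varepsilon^{d_i}(y_i|\Omega_i)$. Division by $\sum_i\|x_i^*\|_*\ge1$ preserves these inclusions. The embeddings are continuous at $x^0$, so the $y_i$ can also be taken close to $x^0$ in norm.

For the second part, let $\varepsilon\to0$ along a sequence for which all the $x_i^*$ converge weak\*. The limits satisfy (7). If they were all zero, the SNC property would give $\|x_i^*\|_*\to0$ for $i<n$, and (7) would give the same for $i=n$. This contradicts the normalization.

## 3. ABSTRACT CONDITIONS IN LAGRANGIAN FORM

Let $\Omega\subset X$ and $M\subset Z$ be closed, and let $\varphi:X\to Z$. Localizing the definition in [1], we call $x^0\in\Omega$ *locally $(\varphi,\Omega,M)$-extreme* if $\varphi(x^0)\in M$ and there are a neighborhood $U$ of $x^0$ and a sequence $z_k\to0$ with $[\varphi(\Omega\cap U)+z_k]\cap M=\emptyset$ for all $k$.

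**THEOREM 3.** Let $\omega$ satisfy Condition W, let $X$ be a Banach space, and let $Z=Z_1\times R^m$ with $Z_1$ Asplund. Suppose that $x^0$ is locally $(\varphi,\Omega,M)$-extreme and that $\varphi$ is $\omega$-admissible near $x^0$.

a) For every $\varepsilon>0$ there are $x\in\Omega\cap B(x^0,\varepsilon)$, $z\in M\cap B(\varphi(x^0),\varepsilon)$, and $z^*\in N_\varepsilon(z|M)$ such that $\|z^*\|_*=1$ and

$$0\in\partial_\varepsilon^-(L_{z^*}+\delta_\Omega)(x).$$

b) If $M$ is SNC at $\varphi(x^0)$, then $0\in D_{z^*}(\varphi|\Omega)(x^0)$ for some nonzero $z^*\in K(\varphi(x^0)|M)$.

c) Let $M$ be SNC at $\varphi(x^0)$ and let $X$ be Asplund. Suppose that either $\varphi$ is Lipschitz near $x^0$, or $\Omega$ is SNC at $x^0$ and

$$D_0\varphi(x^0)\cap\big(-K(x^0|\Omega)\big)=\{0\}. \tag{11}$$

Then there is a nonzero $z^*\in K(\varphi(x^0)|M)$ such that

$$0\in D_{z^*}\varphi(x^0)+K(x^0|\Omega). \tag{12}$$

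The Lipschitz case of c) contains the second part of [1, Theorem 3]. Without the Lipschitz condition, (11) cannot simply be omitted. To see this, minimize $\varphi=-\psi$, with $\psi$ as in (8), over $\Omega=(-\infty,0]$. Here $D_{z^*}\varphi(0)$ is empty for all $z^*\ne0$. Parts a) and b) need no such qualification.

*Proof of Theorem 3.* Apply Lemma 3 to $S=\Omega\times M$, $p^0=(x^0,\varphi(x^0))$, and $G(x,z)=\varphi(x)-z$. This is possible because $G$ omits the values $-z_k$ near $p^0$. Varying $x$ and $z$ separately gives a).

For b), let $\varepsilon\to0$ and pass to a weak\* convergent subsequence of the unit functionals $z^*$. The limit is nonzero because $M$ is SNC.

For c), put $\Phi(x)=(x,\varphi(x))$. This is an $\omega$-admissible map into $(X\times Z_1)\times R^m$, and the shifts $(0,z_k)$ show that $x^0$ is locally $(\Phi,X,\Omega\times M)$-extreme. By a) there are $\varepsilon_k\to0$, points $x_k,y_k\to x^0$ and $w_k\to\varphi(x^0)$, and unit functionals $(y_k^*,z_k^*)$ with

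$$y_k^*\in N_{\varepsilon_k}(y_k|\Omega),\qquad z_k^*\in N_{\varepsilon_k}(w_k|M),\qquad -y_k^*\in\partial^-_{\varepsilon_k}L_{z_k^*}(x_k).$$

A weak\* limit $(y^*,z^*)$ of a subsequence satisfies $y^*\in K(x^0|\Omega)$, $z^*\in K(\varphi(x^0)|M)$, and $-y^*\in D_{z^*}\varphi(x^0)$. This gives (12).

Suppose that $z^*=0$. Then $\|z_k^*\|_*\to0$, and so $\|y_k^*\|_*\to1$. If $\varphi$ is Lipschitz with constant $\ell$, this contradicts the estimate $\|y_k^*\|_*\le\ell\|z_k^*\|_*+\varepsilon_k$. In the other case (11) gives $y^*=0$, which contradicts the SNC property of $\Omega$.

## 4. THE MULTIPLIER RULE, AND EXACTNESS OF THE INTEGRAL TEST

Consider, for a closed subset $\Omega$ of a Banach space $X$, the problem

$$\varphi_0(x)\to\min,\qquad \varphi_i(x)\le0\ \ (1\le i\le l),\qquad \varphi_i(x)=0\ \ (l<i\le m),\qquad x\in\Omega. \tag{13}$$

Put $L_\lambda=\sum_{i=0}^m\lambda_i\varphi_i$. We say that the *approximate multiplier rule* holds at $x^0$ if there are $\varepsilon_k\to0$, $\Omega\ni x_k\to x^0$, and $\lambda^k\to\lambda\ne0$ such that

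$$0\in\partial^-_{\varepsilon_k}(L_{\lambda^k}+\delta_\Omega)(x_k),\qquad \lambda_i\ge0\ \ (0\le i\le l),\qquad \lambda_i\varphi_i(x^0)=0\ \ (1\le i\le l).$$

It implies the *limiting rule* $0\in D_\lambda(\varphi|\Omega)(x^0)$, where $\varphi=(\varphi_0,\dots,\varphi_m)$ and $\lambda$ satisfies the same conditions.

**THEOREM 4.** For a modulus $\omega$ the following assertions are equivalent.

a) Condition W holds.

b) In every Banach space, the approximate multiplier rule holds at every local solution of (13) near which $\varphi_0,\dots,\varphi_m$ are $\omega$-admissible.

c) Assertion b) holds for $X=\Omega=c_0$, $l=0$, and $m=1$.

**THEOREM 5.** For every $\alpha\in(0,1/2)$ there are functions $\varphi_0,\varphi_1$ on $R^4$, Hölder continuous with exponent $\alpha$ near $0$, such that $0$ minimizes $\varphi_0$ subject to $\varphi_1=0$, but $0\notin D_\lambda\varphi(0)$ for every $\lambda\ne0$ with $\lambda_0\ge0$.

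Thus both rules are valid for all $\alpha$-Hölder data precisely when $\alpha\ge1/2$. The multipliers $\lambda^k$ must be allowed to vary, as they do in the definition of $D_{z^*}\varphi$ in [1]. For example, in the problem $-t\to\min$, $\psi(t)=0$, with $\psi$ as in (8), the slope of $L_\lambda$ is bounded away from zero near the origin for each fixed $\lambda\ne0$.

Both counterexamples are first constructed on a compact set and then extended by the next lemma. They use two opposite moves whose linear effects cancel, a device familiar from the games of Kohn and Serfaty [13]. The hyperbolic cosine potential in the first example is borrowed from balancing games [14].

**LEMMA 4.** Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and let $Q\ni0$ be a compact subset of a Banach space $E$. Let $u,g:Q\to R$ have modulus of continuity $A\omega$, with $g\ge0$ and $u(0)=g(0)=0$. Suppose that, for some $\kappa\in(0,1/2]$, all the functions

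$$F_\mu=g-(u-\mu)^2,\qquad \mu\in R,$$

on the metric space $Q$ have slope at least $\kappa$ throughout a fixed neighborhood of $0$.

Then there are continuous functions $\varphi_0,\varphi_1$ on $E\times R$, vanishing at $0$ and $\omega$-admissible near $0$, such that $0$ minimizes $\varphi_0$ subject to $\varphi_1=0$ and, throughout a fixed neighborhood of $0$,

$$|\nabla L_\lambda|\ge\kappa\quad\text{whenever }\max(|\lambda_0|,|\lambda_1|)=1,\ \lambda_0\ne-1. \tag{14}$$

*Proof.* Extend $u$ to $E$ by McShane's formula $u(x)=\inf_{y\in Q}[u(y)+A\omega(\|x-y\|)]$, and extend $g$ in the same way. The extensions have modulus $A\omega$, and $g\ge0$. Put

$$\varphi_1(x,\xi)=u(x)+\xi,\qquad \varphi_0(x,\xi)=g(x)+(3A+1)\,\omega(\operatorname{dist}(x,Q))-\varphi_1(x,\xi)^2.$$

Only (14) requires proof. We work near $0$, where $|\varphi_1|<1/4$. If $|\lambda_1|=1$, then $|\partial L_\lambda/\partial\xi|\ge1/2$. It remains to consider $\lambda_0=1$, and in this case we keep $\xi$ fixed.

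On $Q\times\{\xi\}$ the function $L_\lambda$ differs by a constant from $F_\mu$ with $\mu=\lambda_1/2-\xi$. This proves (14) for $x\in Q$.

Let $D=\operatorname{dist}(x,Q)>0$. Move $x$ a small distance $t$ toward a nearest point of $Q$, and put $\Delta=\omega(D)-\omega(D-t)$. Each distance $\|x-y\|$, $y\in Q$, changes by at most $t$ and stays at least $D-t$. By concavity, $u$ and $g$ change by at most $A\Delta$, and so $\lambda_1\varphi_1-\varphi_1^2$ changes by at most $2A\Delta$. Hence $L_\lambda$ decreases by at least $\Delta$. Since $\omega'(0+)=\infty$, we have $\Delta\ge t$ when $D$ is small. This proves the lemma.

*Proof of Theorem 4.* Assume a). A local solution of (13) is locally extreme for the map $(\varphi_0-\varphi_0(x^0),\varphi_1,\dots,\varphi_m)$ and the set $M=R_-^{l+1}\times\{0\}$, with $z_k=(1/k,0,\dots,0)$. Apply Theorem 3a) with $\varepsilon=1/k$ and pass to a convergent subsequence of multipliers. Its limit is a unit normal to the convex set $M$, which gives the sign and complementarity conditions. Thus b) holds, and c) is a special case of b).

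Now suppose that Condition W fails. Then, for some $C>0$, the numbers

$$\rho_k=C\omega(2^{-k}),\qquad a_k=2^k\rho_k,\qquad \theta_k=e^{-a_k\rho_k}$$

satisfy $\sum\theta_k<\infty$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}\theta_k\le1/12$; all indices below are at least $k_0$. The sequence $a_k$ is nondecreasing. Also $a_k\rho_k\ge1$, so $a_k\ge2^{k/2}$ and $\sqrt t=O(\omega(t))$ as $t\to0$.

Let $Q$ consist of the sequences $x=(x_k)$ for which there is $u\in[-1,1]$ with

$$|e_k|\le\rho_k\ \text{ for all } k,\qquad\text{where } e_k=u-a_kx_k.$$

The number $u=u(x)=\lim a_kx_k$ is unique. The set $Q$ is closed and $|x_k|\le(1+\rho_k)/a_k\to0$ on it, so it is compact in $E=c_0$. Define

$$g(x)=\sum_k\theta_ka_k^{-2}\big(\cosh(a_ke_k)-1\big).$$

We first estimate the moduli of $u$ and $g$. Let $t=\|x-x'\|\in(2^{-j-1},2^{-j}]$ with $j\ge k_0$. Then

$$|u(x)-u(x')|\le2\rho_j+a_jt\le3\rho_j\le6C\omega(t).$$

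The $k$th term of $g$ lies in $[0,2^{-k}]$ and is $a_k^{-1}$-Lipschitz as a function of $e_k\in[-\rho_k,\rho_k]$. Splitting the sum at $k=j$ gives

$$|g(x)-g(x')|\le3|u(x)-u(x')|+(j+2)t=O(\omega(t)).$$

Since $u$ and $g$ are bounded, both have modulus $A\omega$ on $Q$ for some $A$.

Next let $x\in Q$, $|u(x)|<1$, and $\mu\in R$. We show that $|\nabla F_\mu|(x)\ge1/12$.

Suppose first that $\sum\theta_k|\sinh(a_ke_k)|>1/12$. Choose a finite set of indices over which the sum still exceeds $1/12$, and add $t\operatorname{sign}e_k$ to these coordinates of $x$. For small $t>0$ the point stays in $Q$, moves a distance $t$, and has the same value of $u$. The derivative of $g$ at $t=0$ is less than $-1/12$, as required.

In the opposite case $\sum\theta_k\cosh(a_ke_k)\le1/6$. Then $e^{a_k|e_k|}\le\frac13e^{a_k\rho_k}$, so $|e_k|+1/a_k\le\rho_k$ for all $k$. For large $j$ put $h=1/a_j$, and define $x^\pm$ by adding $\pm h/a_k$ to the coordinates with $k>j$. Then $u$ and the $e_k$ with $k\le j$ change by $\pm h$, and the other $e_k$ do not change. Thus $x^\pm\in Q$ and $\|x^\pm-x\|\le h^2$. Since $\cosh y-1\le y^2$ for $|y|\le1$,

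$$\frac{F_\mu(x^+)+F_\mu(x^-)}2-F_\mu(x)\le h^2\sum_{k\le j}\theta_k\cosh(a_ke_k)-h^2\le-\frac56h^2.$$

Letting $j\to\infty$ gives $|\nabla F_\mu|(x)\ge5/6$.

Lemma 4 now provides a problem on $c_0\times R\cong c_0$ satisfying (14). If $\lambda^k\to\lambda\ne0$ and $\lambda_0\ge0$, then (14) applies to the normalized $\lambda^k$ for large $k$. The slopes of $L_{\lambda^k}$ near $0$ are therefore bounded away from zero, and c) fails. The theorem is proved.

The same example shows that Theorem 3a) and the first part of Theorem 2 are false for every modulus violating Condition W. For Theorem 3a) this follows from the first paragraph of the proof. For Theorem 2, take $\Omega_1=\operatorname{gph}(\varphi_0,\varphi_1)$ with the metric of the domain, and $\Omega_2=(c_0\times R)\times R_-\times\{0\}$ with the norm metric. For small $\varepsilon$, equation (7) would give $\lambda$ with $\max_i|\lambda_i|=1/2$, $\lambda_0\ge-\varepsilon$, and $|\nabla L_\lambda|\le2\varepsilon$ at a point near $0$. This contradicts (14).

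*Proof of Theorem 5.* Choose an integer $b\ge8$ such that $\beta=b^{1/\alpha}\ge3b^2$. For sequences $\nu=(\nu_k)_{k\ge1}$ of integers with $|\nu_k|\le b$, put

$$\zeta(\nu)=\sum_k\nu_k\beta^{-k},\quad u(\nu)=\sum_k\nu_kb^{-k},\quad e_k=\sum_{i>k}\nu_ib^{-i},\quad g(\nu)=\sum_{k\ge1}\Big(\frac{b^2}{\beta}\Big)^ke_k^2.$$

Here $|e_k|\le2b^{-k}$ and $\sum_k(b^2/\beta)^k\le1/2$. If two sequences first differ at the index $j$, their values of $\zeta$ differ by at least $\beta^{-j}/2$. Their values of $u$, and of each $e_k$, differ by at most $4b\,\beta^{-\alpha j}$. Thus $\zeta$ is injective, and $u$ and $g$ are $\alpha$-Hölder functions of $\zeta$ on its compact range $\Gamma$.

Suppose that $|\nu_k|<b$ and $\nu_{k+1}=\sigma b$, where $\sigma=\pm1$. A *carry* replaces these two digits by $\nu_k+\sigma$ and $0$, producing a sequence $\nu'$. It preserves $u$ and all $e_i$ with $i\ne k$, and it changes $e_k$ from $\sigma b^{-k}+e_{k+1}$ to $e_{k+1}$. With $h=\beta^{-k}$ we get

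$$g(\nu)-g(\nu')=h(1+2\sigma b^ke_{k+1})\in\Big[\frac h2,\frac{3h}2\Big],\qquad \zeta(\nu')-\zeta(\nu)=\sigma h\Big(1-\frac b\beta\Big). \tag{15}$$

To each carry we attach an oriented arc in $R^3$. It runs along the segment from $(\zeta(\nu),0,0)$ to $(\zeta(\nu),h,0)$, then along the helix

$$\big((1-\tau)\zeta(\nu)+\tau\zeta(\nu'),\ h\cos\pi\tau,\ \sigma h\sin\pi\tau\big),\qquad 0\le\tau\le1,$$

and then along the segment from $(\zeta(\nu'),-h,0)$ to $(\zeta(\nu'),0,0)$. Let $Q$ be the union of $\Gamma\times\{(0,0)\}$ and all these arcs. For fixed $k$ the union of the arcs is compact and lies within $O(\beta^{-k})$ of $\Gamma\times\{(0,0)\}$. Hence $Q$ is compact.

At points $(\zeta(\nu),t,0)\in Q$ define $u=u(\nu)$ and $g=g(\nu)-t/8$. On each helix extend $u$ and $g$ affinely in $\tau$. This is unambiguous, since an interior point of a helix determines $k$, $\sigma$, $\tau$, and then $\nu$. A helix has length between $\pi h$ and $4h$. By (15), along each arc $u$ is constant and $g$ decreases at a rate between $1/16$ and $1$ per unit length. In particular, $g\ge0$ on $Q$.

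We check that $u$ and $g$ are $\alpha$-Hölder on $Q$. Let $P,P'\in Q$, and let $y,y'\in R^2$ be their last two coordinates. If both points lie in the plane $\Pi=R^2\times\{0\}$, the estimate follows from the one on $\Gamma$.

If $y$ and $y'$ lie on the same open half-circle, slide $P'$ along its arc, a distance $O(\|y-y'\|)$, until $y'=y$. By (15), the difference of the first coordinates then equals the difference of the values of $\zeta$ at the initial points of the two arcs, and also at their terminal points. The estimate on $\Gamma$ again applies.

In the remaining cases, each of $P,P'$ not in $\Pi$ can be slid along its arc into $\Pi$ through a distance $O(\|y-y'\|)$. Indeed, let $y$ have parameters $h,\tau$. If $y'$ is on the axis or on the other side of it, then $\|y-y'\|\ge h\sin\pi\tau\ge2h\min(\tau,1-\tau)$. If $y'$ is on a half-circle of another radius, then $\|y-y'\|\ge h/2$. This reduces the estimate to the first case.

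We now estimate the slope of $F_\mu$. It is at least $1/16$ at every nonterminal point of an arc, and this covers all points of $Q$ outside $\Gamma\times\{(0,0)\}$. Consider a point $(\zeta(\nu),0,0)$ with $|\zeta(\nu)|<1/(2\beta)$, so that $\nu_1=0$. If some digit equals $\pm b$, the first such digit permits a carry, and the point begins an arc.

Otherwise any digit $\nu_j$ can be changed by $\pm1$. This moves the point a distance $\beta^{-j}$. It changes $u$ and the $e_k$ with $k<j$ by $\pm b^{-j}$, and leaves the other $e_k$ fixed. The mean of the two changes of $F_\mu$ is at most $-b^{-2j}/2$. Since $b^{-2j}\beta^j\to\infty$, the slope is infinite.

Lemma 4, with $\omega(t)=t^\alpha$ and the Euclidean norm on $E=R^3$, gives functions on $R^4$ satisfying (14) with $\kappa=1/16$. For $\lambda$ as in (14) and $x$ near $0$, every $x^*\in\partial_\varepsilon^-L_\lambda(x)$ has norm at least $\kappa-\varepsilon$. In finite dimensions such elements cannot tend to zero as $\varepsilon\to0$. The theorem is proved.

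In this example the classical extremal principle, applied to $\operatorname{gph}\varphi$ and $R^4\times R_-\times\{0\}$, still gives a generalized normal $(0,-\lambda)$ to the graph with $\lambda\ne0$ and $\lambda_0\ge0$. Consequently Theorem 1 also fails for every Hölder exponent below $1/2$.

**Remark.** The necessity of Condition W has been proved for the approximate statements, using the space $c_0$. For the limiting statements, and for finite-dimensional $X$, we have proved sharpness only in the Hölder scale; we do not know whether (1) is the exact test there. The finite dimension of the range of the non-Lipschitz component is used in Lemma 2, and no assertion is made about non-Lipschitz components with infinite-dimensional range.

## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Mat. Zh., 26, No. 3, 78–90 (1985).
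2. A. Ya. Kruger and B. Sh. Mordukhovich, "Extremal points and Euler's equation in nonsmooth optimization problems," Dokl. Akad. Nauk BSSR, 24, No. 8, 684–687 (1980).
3. B. S. Mordukhovich and Y. Shao, "Extremal characterizations of Asplund spaces," Proc. Am. Math. Soc., 124, 197–205 (1996).
4. X. Y. Zheng and K. F. Ng, "A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization," SIAM J. Optim., 21, 886–911 (2011).
5. N. D. Cuong and A. Y. Kruger, "Generalized separation of collections of sets," arXiv:2412.05336.
6. N. D. Cuong, A. Y. Kruger, and N. H. Thao, "Sequential extremal principle: refinements and applications," arXiv:2609.11232.
7. R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin (1998).
8. B. S. Mordukhovich, Variational Analysis and Generalized Differentiation. I: Basic Theory, Springer, Berlin (2006).
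9. S. J. Taylor, "Exact asymptotic estimates of Brownian path variation," Duke Math. J., 39, 219–241 (1972).
10. V. Vovk, "Continuous-time trading and the emergence of probability," Finance Stoch., 16, 561–609 (2012).
11. M. Fabian, "Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss," Acta Univ. Carolin. Math. Phys., 30, No. 2, 51–56 (1989).
12. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., 47, No. 2, 324–353 (1974).
13. R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," Commun. Pure Appl. Math., 59, 344–407 (2006).
14. J. Spencer, "Balancing games," J. Combin. Theory Ser. B, 23, 68–74 (1977).
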